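# The Exponential Price of Dynamic Byzantine Devices under Gradient Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge learning model of Tao et al., devices upload gradients through a δ-approximate compressor, and an α fraction of them, chosen afresh in each round, are Byzantine. We determine how many rounds this combination costs. Averaging the normalized messages converges quickly when $\alpha<\sqrt\delta/(1+\sqrt\delta)$, whereas norm trimming breaks down near $\delta/4$. For $\alpha\gg\sqrt\delta$, every server needs $\exp(\Omega(\alpha^2/\delta))$ rounds in the worst case, even for a perfectly conditioned quadratic risk with arbitrarily little noise. Error feedback does not remove this barrier, while a static Byzantine set costs only $\widetilde O(1/\delta)$ rounds. Finally, we give algorithms for every $\alpha<1/2$ that match the exponent up to logarithmic factors, and up to a constant factor when α is fixed.

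## 1 Introduction

Edge devices have narrow uplinks and cannot all be trusted, so federated learning at the edge needs both compression and Byzantine resilience. Compressors are commonly analyzed through one inequality,

$$\|\mathcal Q(v)-v\|^2\le(1-\delta)\|v\|^2. \tag{1}$$

A small δ is usually harmless. One message says little about the gradient, but a device can make up for this over about $1/\delta$ rounds.

Tao et al. [1] combine (1) with a *dynamic* adversary, which may choose different devices in each round. Then no device need remain honest for $1/\delta$ consecutive rounds. This suggests the following question.

*How many rounds does learning from δ-approximate messages take when the Byzantine devices can move?*

The answer changes from polynomial to exponential around $\alpha=\sqrt\delta$.

### 1.1 Main Contributions

**Below the threshold.** Normalized averaging tolerates every $\alpha<\sqrt\delta/(1+\sqrt\delta)$ (Theorem 1). We also find the exact breakdown point of the norm trimming used in [1], [2] (Proposition 1). At $\delta=0.01$ the two rules tolerate about 9.1% and 0.25% of the devices, respectively. For greedy compressors such as Top-$k$, normalized averaging tolerates every minority.

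**Lower bounds.** We construct one deterministic compressor for which every server, even one that knows the compressor, needs $\exp(\Omega(\alpha^2/\delta))$ rounds (Theorem 2). With enough devices and time-varying compressors, an exponential bound also holds for error feedback and momentum (Theorem 3). Hence (1) alone can guarantee polynomially many rounds only if $\alpha=O(\sqrt{\delta\log(2/\delta)})$.

**Above the threshold.** The exponent $\alpha^2/\delta$ is attainable up to logarithms. For well-conditioned risks this needs no change at the devices (Theorem 4). If devices subtract a broadcast vector before compressing, it holds for all smooth risks (Theorem 5). A static adversary costs only polynomially many rounds, so static and dynamic faults are exponentially separated.

### 1.2 Technical Challenges

A two-point lower bound is impossible here. For a noiseless isotropic quadratic risk, a query midway between two candidate optima lets the honest majority refute one of them. We therefore use exponentially many candidates, and give every query an answer consistent with nearly all of them. The compressor must produce this answer from the gradient alone, which we arrange through a decodable tag.

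For the upper bounds, a round may contain no direction that is certain to descend. We use two remedies. First, a minority can cancel the honest signal only by sending vectors that point steeply uphill, and reversing such a vector gives a long step. Second, every set of candidates has a fairly large subset on which the adversary cannot stay consistent.

### 1.3 Related Work

Ghosh et al. [2] analyzed norm trimming when $\delta>4\beta+4\alpha-8\alpha^2+4\alpha^3$, where $\beta>\alpha$ is the trimmed fraction. This requires $\alpha=O(\delta)$. The compression theorems of [1] state no such condition. However, the proof of [1, Lemma 6] produces a term $\frac{(1+\beta)\sqrt{1-\delta}+2\alpha}{1-\beta}G$, with $G$ a gradient bound, that its statement omits. Proposition 1 shows that a condition is needed.

Later methods handle contractive compressors through error feedback [3], [4], building on [5], [6]. They assume a fixed set of good devices. Known obstacles for changing Byzantine sets [7], [8] come from gradient noise and disappear with it. Ours persists at arbitrarily small noise.

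Several ingredients have precedents:

- Normalized aggregation appears in [9], and sign voting is known to tolerate every minority [10].
- The value $1/3$ for uncompressed norm trimming appears in [11], and simplex examples are standard in vector consensus [12].
- Our lower bounds follow the pattern of Angluin's approximate fingerprints [13].
- The fact that harmful outliers reveal a useful direction underlies filtering in robust statistics [14].
- Algorithm 3 is a version-space method [15], and Lemma 5 is related in spirit to entropy-efficient decompositions of measures [16].

### 1.4 Road Map

Section 2 gives the model. Section 3 treats small α, Section 4 proves the lower bounds, and Section 5 treats every minority. Section 6 concludes.

## 2 Problem Setup and Preliminaries

### 2.1 Learning Problem and Protocols

Each of $m$ devices holds $n$ independent samples from a distribution $\mathcal D$. The server minimizes $R(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$ over $\mathcal W\subseteq\mathbb R^d$. In round $t$ it broadcasts $w_t\in\mathcal W$, and device $i$ computes an estimate $g_i(w_t)$ of $\nabla R(w_t)$.

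In each round the adversary controls at most $f=\alpha m$ devices, where $f\ge1$ is an integer and $\alpha<1/2$. It knows everything except coins not yet tossed, and it cannot alter datasets. It is *static* if its set is fixed before the run. Missing messages are read as zero.

**Definition 1.** In a *plain protocol*, a good device sends $\mathcal Q(g_i(w_t))$, as in [1]. In a *linear protocol*, it sends

$$\mathcal Q\Big(\sum_{s\le t}b_{i,t,s}\,g_i(w_s)-h_{i,t}\Big),$$

where the server chooses the scalars $b_{i,t,s}$ and the vector $h_{i,t}$. In both cases the server is arbitrary and may use memory and randomness.

Linear protocols include momentum and the error-feedback schemes of [5], [6], where $h_{i,t}$ is the sum of the device's past messages. This covers implementations with local memory, since the adversary can leave that memory consistent with the messages it sent.

### 2.2 Preliminaries

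**Assumption 1.** $R$ is $L$-smooth on $\mathbb R^d$ with minimum $R^*$. The server knows $D\ge R(w_0)-R^*$, and $\mathcal W$ contains $\{w:R(w)\le R^*+D\}$.

**Assumption 2.** $\|g_i(w)-\nabla R(w)\|\le\mathcal E$ for all $i$ and all $w\in\mathcal W$.

Under the heavy-tailed assumptions of [1], its local estimator satisfies Assumption 2 with high probability and $\mathcal E=\widetilde O(d/\sqrt n)$, treating moment and Lipschitz bounds as constants [1, Lemma 7].

Write $\gamma=\sqrt\delta$. Say that $y$ *fits* $v$ if $\|y-v\|^2\le(1-\delta)\|v\|^2$, or equivalently

$$2\langle y,v\rangle-\|y\|^2\ge\delta\|v\|^2. \tag{2}$$

Our general upper bounds use only that good messages fit their inputs. For messages $y_1,\dots,y_m$, let $u_i=y_i/\|y_i\|$, with $u_i=0$ if $y_i=0$, and let $\bar u=\frac1m\sum_iu_i$.

**Lemma 1.** If $y_i$ fits $v$ and $\|v-g\|\le\mathcal E$, then

$$\langle u_i,g\rangle\ge\gamma\|g\|-2\mathcal E,\qquad \tfrac\delta2(\|g\|-\mathcal E)\le\|y_i\|\le2(\|g\|+\mathcal E).$$

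*Proof.* By (2) and AM–GM, $\langle u_i,v\rangle\ge\gamma\|v\|$. By (2) and Cauchy–Schwarz, $\frac\delta2\|v\|\le\|y_i\|\le2\|v\|$. The triangle inequality finishes the proof. ∎

We use two standard facts. If $\|e\|\le1$ and $\langle e,\nabla R(w)\rangle\ge a>0$, then

$$R(w-ae/L)\le R(w)-a^2/(2L). \tag{3}$$

If $R$ is λ-strongly convex, we write $\kappa=L/\lambda$, and

$$R(w)-R^*\le\|\nabla R(w)\|^2/(2\lambda). \tag{4}$$

Throughout, $\epsilon>0$ is a target gradient norm and $\xi\in(0,D)$ is a target excess risk.

## 3 Normalized Descent below the Threshold

### 3.1 Algorithm Design

An honest message can be as short as about $\delta\|\nabla R\|/2$, so lengths are unreliable. We discard them.

> **Algorithm 1** (parameters $\epsilon,\mu$). In each round, set $w\leftarrow w-\frac{\mu\epsilon}{2L}\bar u$.

For a general compressor we take $\mu=(1-\alpha)\gamma-\alpha$.

Call a δ-approximate compressor *greedy* if there is a known closed set $\mathcal A=-\mathcal A$ of unit vectors such that, for $v\neq0$, the direction of $\mathcal Q(v)$ maximizes $\langle a,v\rangle$ over $a\in\mathcal A$. Top-$k$, rank-$k$ truncation and scaled sign are greedy. For a greedy compressor, the server replaces each $u_i\notin\mathcal A$ by zero and takes $\mu=(1-2\alpha)\gamma$.

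### 3.2 Theoretical Results

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\mu>0$.

(a) *Non-convex risks.* If $\epsilon\ge4\mathcal E/\mu$, Algorithm 1 visits a point with $\|\nabla R\|<\epsilon$ within $8LD/(\mu\epsilon)^2$ steps.

(b) *Strongly convex risks.* Run phases $k=1,2,\dots$ of $\lceil32\kappa/\mu^2\rceil$ steps, with $\epsilon_k=2^{-k}\sqrt{\lambda D}$. As long as $\epsilon_k\ge4\mathcal E/\mu$, phase $k$ visits a point with $\|\nabla R\|<\epsilon_k$ and ends with excess risk at most $\epsilon_k^2/\lambda$.

Thus $O(\kappa\mu^{-2}\log(2D/\xi))$ rounds give any excess risk $\xi\ge64\mathcal E^2/(\lambda\mu^2)$.

To compare aggregation rules, call a list of messages *admissible* for $g\ne0$ if all but at most $f$ of them fit $g$. Put $\rho=\sqrt{1-\delta}$.

**Proposition 1.**

(a) Delete the $\beta m$ longest messages, where $\alpha\le\beta\le1-\alpha$, and average the rest. If $(1-\alpha-\beta)(1-\rho)>\alpha(1+\rho)$, the result has positive inner product with $g$ for every admissible list. Under the reverse strict inequality, the inner product can be negative. The best choice, $\beta=\alpha$, has breakdown point $(1-\rho)/(3-\rho)$.

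(b) Suppose $1/\alpha$ is an integer, $d\ge1/\alpha-1$ and $\alpha\ge\gamma/(1+\gamma)$. Then no rule maps every admissible list to a vector having positive inner product with $g$.

### 3.3 Analysis of Algorithm 1

*Proof of Theorem 1.* Let $g=\nabla R(w)$. We first show that

$$\langle\bar u,g\rangle\ge\mu\|g\|-2\mathcal E. \tag{5}$$

In general this follows from Lemma 1, since a Byzantine device contributes at least $-\|g\|$. For a greedy compressor, let $\chi(v)=\max_{a\in\mathcal A}\langle a,v\rangle$. This function is 1-Lipschitz and at least $\gamma\|v\|$. A good device contributes at least $\chi(g)-2\mathcal E$, and a Byzantine one at least $-\chi(g)$. This again gives (5).

While $\|g\|\ge\epsilon$, (3) and (5) give a decrease of $(\mu\epsilon)^2/(8L)$ per step. This proves (a).

For (b), write $\epsilon=\epsilon_k$. By induction the phase starts with excess risk at most $4\epsilon^2/\lambda$, so it visits a point with $\|g\|<\epsilon$. At any such point the excess risk is at most $\epsilon^2/(2\lambda)$. By (5) and smoothness, the next step adds at most $3(\mu\epsilon)^2/(8L)\le\epsilon^2/(2\lambda)$. Steps from all other points decrease $R$. So the excess risk stays at most $\epsilon^2/\lambda$ from then on. All these iterates lie in $\mathcal W$ by Assumption 1. ∎

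*Proof of Proposition 1.* (a) Take $\|g\|=1$. At most $f$ messages are longer than $1+\rho$, and these are deleted. Each retained message that fits contributes at least $1-\rho$. The others, at most $f$ in number, each contribute at least $-(1+\rho)$. This proves sufficiency.

For the converse, take $\beta m$ copies of $(1+\rho)g$, $(1-\alpha-\beta)m$ copies of $(1-\rho)g$, and $f$ copies of $-(1+\rho-\eta)g$ with $\eta>0$ small.

(b) Let $k=1/\alpha$, and let $s_1,\dots,s_k$ be the unit vertices of a regular simplex centered at zero. Split the devices into $k$ groups of size $f$, and let group $j$ send $-\gamma s_j$. We have $\gamma\le1/(k-1)$ and $\langle s_j,s_l\rangle=-1/(k-1)$ for $l\ne j$. By (2), the message of group $j$ fits every $s_l$ with $l\ne j$. The list is therefore admissible for all of $s_1,\dots,s_k$, and these sum to zero. ∎

## 4 Exponential Lower Bounds above the Threshold

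### 4.1 Instance Design

Below, $c$ and $C$ are sufficiently small and sufficiently large absolute constants. We have not optimized them. Assume $\alpha^2/\delta\ge C$, and set

$$K_0=\lceil256/\alpha\rceil,\quad K=16K_0,\quad\tau=\frac1{4K},\quad r=\Big\lfloor\frac{\tau^2}{36\delta}\Big\rfloor=\Theta(\alpha^2/\delta).$$

For $\theta\in[K]^r$, let $a_\theta\in\{0,1\}^{r\times K}$ have a single one in each row $l$, in column $\theta_l$. Choose *tags* $\psi_\theta\in\mathbb R^{d'}$ with

$$\|\psi_\theta\|^2=r,\qquad|\langle\psi_\theta,\psi_{\theta'}\rangle|\le2^{-12}r\quad(\theta\ne\theta').$$

Scaled random sign vectors achieve this with $d'=O(r\log K)$, by Hoeffding's inequality and a union bound.

Write vectors as $v=(v',v'',v^\circ)\in\mathbb R^{r\times K}\times\mathbb R^{d'}\times\mathbb R$. The dimension is $d=O(\alpha/\delta)$. Put $x_\theta=(a_\theta,\psi_\theta,0)$.

Instance θ has loss $\frac12\|w-z\|^2$ and data $z=x_\theta+(0,0,2\mathcal EU)$, where $U$ is uniform on $[-\frac12,\frac12]$. Devices use their empirical mean gradients. Let $w_0=0$, $D=r$ and $\mathcal W=\{w:\|w\|\le3\sqrt{2r}\}$. Assumptions 1 and 2 hold, with $L=\lambda=1$.

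### 4.2 Theoretical Results

Say that a protocol *fails* if, for some θ and some adversary, its output $\hat w\in\mathcal W$ satisfies $R(\hat w)-R^*>D/3$ with probability at least $4/5$.

**Theorem 2 (one fixed compressor).** Let $\alpha^2/\delta\ge C$ and $f\ge C\log(1/\alpha)$. For every $n$ and every $\mathcal E\in(0,\frac14]$, there is a deterministic δ-approximate compressor with which every plain protocol of at most $\exp(c\alpha^2/\delta)$ rounds fails. The server may know the compressor.

**Theorem 3 (error feedback).** Let $\alpha^2/\delta\ge C$ and $\mathcal E=0$. There are δ-approximate compressors $\mathcal Q_{i,t}$ with which every linear protocol of at most

$$c\,\alpha\exp\big(c\min\{\alpha^2/\delta,\ f\}\big)$$

rounds fails. Each $\mathcal Q_{i,t}$ is determined by the server's instructions and a fresh seed, and is disclosed to the server at the end of the round.

### 4.3 Analysis of the Instances

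The first lemma gives messages that fit almost every instance. They are indexed by a matrix $P$ and a seed $\phi\in[0,1)$.

**Lemma 2.** For each $P\in\mathbb R^{r\times K}$ there are vectors $y(P,\phi)$ and a set $X(P)\subseteq[K]^r$ of density at most $2^{-r}$ with the following property.

Let $\theta\notin X(P)$, and let $A$ be a sum of at most 64 matrices $a_{\theta'}$, one of which is $a_\theta$. For every φ outside at most 64 half-open intervals of length at most $1/K_0$, the vector $y(P,\phi)$ fits every $v$ with $v'=P-A$ and $\|v\|^2\le36r$.

*Proof.* Since $\tau^2\ge36\delta r$, it suffices to obtain $2\langle y,v\rangle-\|y\|^2\ge\tau^2$. All our messages are supported on the matrix coordinates. Let $S_l=\{j:P_{lj}\ge\tau\}$.

*Case 1: some $|S_l|\ge K_0$.* Take the first such row, and put $X(P)=\emptyset$. Divide $[0,1)$ into equal intervals indexed by $j\in S_l$. On interval $j$, let $y=\tau e_{lj}$, where $e_{lj}$ is the coordinate vector. If $A_{lj}=0$, then $v'_{lj}\ge\tau$ and the inequality holds. Row $l$ of $A$ has at most 64 nonzero entries.

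*Case 2: all $|S_l|<K_0=K/16$.* Let $y$ equal $-\tau$ on every entry with $P_{lj}<\tau$, and zero elsewhere. Let $X(P)$ consist of those θ with $\theta_l\in S_l$ for at least $r/2$ rows. Its density is at most $2^r16^{-r/2}=2^{-r}$. For $\theta\notin X(P)$, the entrywise bound $A\ge a_\theta$ gives

$$\langle y,v\rangle\ge\tau(r/2-\tau rK)=\tau r/4,\qquad\|y\|^2\le\tau^2rK=\tau r/4.$$

Hence $2\langle y,v\rangle-\|y\|^2\ge\tau r/4\ge\tau^2$. ∎

A compressor sees the gradient but not the query. We next extract from the gradient a matrix that rarely depends on θ. For nonnegative integer vectors $\mathbf k$ indexed by $[K]^r$, define

$$F_v(\mathbf k)=\Big\|v''+\sum_\theta k_\theta\psi_\theta\Big\|^2+\frac r2\sum_\theta k_\theta .$$

Let $\mathbf k(v)$ be the lexicographically first minimizer, and put $P(v)=v'+\sum_\theta k_\theta(v)a_\theta$. Also put $Y(w)=\{\theta:\langle w'',\psi_\theta\rangle>r/8\}$.

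**Lemma 3.** For $w\in\mathcal W$, the set $Y(w)$ has density at most $2^{-r}$. If $\theta\notin Y(w)$, then:

(a) $\frac12\|w-x_\theta\|^2>r/3$.

(b) Every $v$ with $v'=w'-a_\theta$ and $v''=w''-\psi_\theta$ satisfies $P(v)=P(w)$, $k_\theta(v)\ge1$ and $\|\mathbf k(v)\|_1\le64$.

*Proof.* Let $s=|Y(w)|$. Summing the tags in $Y(w)$ and applying Cauchy–Schwarz gives

$$(sr/8)^2\le18r\,(sr+2^{-12}s^2r).$$

Thus $s\le2^{11}\le(K/2)^r$, which proves the density bound. Projecting onto $\psi_\theta$ gives $\|w-x_\theta\|\ge\frac78\sqrt r$, which proves (a).

For (b), we have $F_v(0)=\|v''\|^2\le32r$, so every minimizer $\mathbf k$ has $\|\mathbf k\|_1\le64$. If a minimizer had $k_\theta=0$, then

$$F_v(\mathbf k+e_\theta)-F_v(\mathbf k)\le2\big(r/8-r+64\cdot2^{-12}r\big)+3r/2<0,$$

a contradiction. Also, $F_v(\mathbf k+e_\theta)=F_w(\mathbf k)+r/2$ for all $\mathbf k$. So the minimizers of $F_v$ are exactly those of $F_w$ translated by $e_\theta$. Translation preserves lexicographic order. Hence $\mathbf k(v)=\mathbf k(w)+e_\theta$ and $P(v)=P(w)$. ∎

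*Proof of Theorem 2.* **The compressor.** Let $\phi(v)$ be the fractional part of $nv^\circ/(2\mathcal E)$. Let $\mathcal Q(v)=y(P(v),\phi(v))$ if this vector fits $v$, and otherwise use Top-$\lceil\delta d\rceil$. This map is δ-approximate and does not depend on the instance.

**The seeds.** Let $U_{ij}$ be the noise in sample $j$ of device $i$. At query $w$, the device's seed is

$$\phi_i(w)=\frac{nw^\circ}{2\mathcal E}-\sum_{j=1}^nU_{ij}\pmod1.$$

So in every round the seeds are a rotation of the same $m$ independent uniform points on the circle.

Divide the circle into $K_0$ equal arcs. Each arc has expected count at most $f/256$. By Chernoff's bound, all counts are at most $f/128$ with probability at least $1-K_0e^{-f/768}\ge9/10$. An interval of length at most $1/K_0$ meets at most two arcs. On this event, at every query, any 64 such intervals contain at most $f$ seeds.

**The attack.** Draw θ uniformly. Consider a reference run in which device $i$ always delivers $y(P(w_t),\phi_i(w_t))$. This run is independent of θ. If it has $T$ rounds, then with probability at least $1-(2T+1)2^{-r}\ge9/10$, θ lies outside $Y(\hat w)$ and outside every $Y(w_t)$ and $X(P(w_t))$.

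Suppose both events hold. Each local gradient has norm at most $4\sqrt{2r}+\frac14\le6\sqrt r$. By Lemmas 3(b) and 2, at each reference query all but at most $f$ devices would honestly send their reference message. The adversary takes over the remaining devices for that round and sends their reference messages.

By induction the real run equals the reference run. Lemma 3(a) then bounds the excess risk from below. Averaging over θ gives one instance on which this happens with probability at least $4/5$. ∎

*Proof of Theorem 3.* Here $g_i(w)=w-x_\theta$. Each compressor input therefore has the form $v=p-bx_\theta$, where the vector $p$ and the scalar $b$ are determined by the server's instructions. Draw a fresh uniform seed φ for each device and round. Define the reference message as follows.

- If $b=0$, take $p$. It equals $v$.
- If $b\ne0$ and $p/b\notin\mathcal W$, take $p$. It fits because $\|p-v\|\le\|v\|/2$ and $\delta\le3/4$.
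- Otherwise put $w=p/b$ and take $b\,y(w',\phi)$.

Let $\mathcal Q_{i,t}$ return the reference message whenever it fits the input, and use Top-$\lceil\delta d\rceil$ otherwise. For uniform θ, the reference run is again independent of θ.

Only the third case can fail to fit. Fitting is invariant under scaling, so Lemma 2 applies with $A=a_\theta$. In a given round, the expected number of devices with $\theta\in X(w')$ is at most $m2^{-r}$. This number exceeds $f/2$ with probability at most $2^{1-r}/\alpha$.

Given θ and the instructions, each other device independently has a bad seed with probability at most $64/K_0\le\alpha/4$. More than $f/2$ do so with probability at most $e^{-f/12}$.

So, except with probability $T(2^{1-r}/\alpha+e^{-f/12})+2^{-r}\le1/5$, the adversary can enforce the reference run and $\theta\notin Y(\hat w)$. We conclude as before. ∎

## 5 Tolerating Every Minority

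### 5.1 Algorithm Design

Our plain protocol guesses when the average has been corrupted, and then steps along a random message instead of against it.

> **Algorithm 2** (input: a point with excess risk at most $D'\le D$).
>
> Set $\epsilon_0=\sqrt{\lambda D'}$, $J=\lceil\log_2(16/\delta)\rceil$ and $q=\delta/(1024\kappa)$. Repeat trials, each starting from the input at level $j=0$. In each round, with $\epsilon=2^{-j}\epsilon_0$:
>
> 1. Query $w$. If the median of the $\|y_i\|$ is at most $\delta\epsilon_0/4$, return $w$.
> 2. Make one of three moves.
>    - With probability $q$, *advance*: $j\leftarrow j+1$.
>    - With probability $q$, take a *long step*: $w\leftarrow w+\frac{\gamma\epsilon}{16\alpha L}u_i$ for a uniform $i$.
>    - Otherwise take a *short step*: $w\leftarrow w-\frac{\gamma\epsilon}{8L}\bar u$.
> 3. End the trial if $j>J$ or $w\notin\mathcal W$.

Our linear protocol recovers $x=\nabla R(w)$ at a fixed $w$. To *probe* $h$, the server asks for $\mathcal Q(g_i(w)-h)$. We describe how to halve a ball known to contain $x$, in coordinates where it is the unit ball. With $H$ the binary entropy in nats, put

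$$\omega=\alpha(1-2\alpha),\quad p_0=4\alpha(1-\alpha),\quad\sigma=\frac\gamma{32},\quad B=\frac{2p_0H(p_0)}{(1-p_0)\sigma^2}=O\Big(\frac{\alpha^2}\delta\log\frac1\omega\Big).$$

Write $\bar S$ for the centroid of a finite set $S$. The *core* of a finite set $A$ is a nonempty $S\subseteq A$ maximizing $\log|S|+B\|\bar S\|^2$. At probe $h$, device $i$ *objects* to a point $v$ if $\langle u_i,v-h\rangle<\sigma$. A point is *flagged* if more than $f$ devices object to it.

> **Algorithm 3.** Let $V$ be a minimum $\gamma/128$-net of the unit ball, contained in the ball. Set $A=V$.
>
> 1. While $A\ne\emptyset$, probe the centroid $h$ of the core of $A$, and remove the flagged points from $A$. Those within $1/16$ of $h$ form a new *cluster* with center $h$. Discard the other flagged points.
> 2. While two nonempty clusters have centers more than $3/8$ apart, probe the midpoint of the centroids of their cores. Discard the flagged points of these two clusters.
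> 3. Return the center of a nonempty cluster.

### 5.2 Theoretical Results

**Theorem 4 (plain protocols).** Let Assumptions 1 and 2 hold, let $R$ be λ-strongly convex, and let $\xi\ge2^{14}\mathcal E^2/(\lambda\delta^3)$. For every $\alpha<1/2$:

(a) Repeated calls to Algorithm 2 return a point with excess risk at most ξ. The expected number of rounds is at most

$$\exp\Big(O\Big(\big(1+\tfrac{\kappa\alpha^2}\delta\big)\log^2\tfrac{2\kappa}\delta\Big)\Big)\log\frac{2D}\xi .$$

(b) Against a static adversary, a plain protocol achieves the same in $O\big(\frac\kappa\delta\log\frac{2D}{\delta\xi}\big)$ expected rounds.

**Theorem 5 (linear protocols).** Let Assumptions 1 and 2 hold, and let $\epsilon\ge512\,\mathcal E/\sqrt\delta$. For every $\alpha<1/2$, a deterministic linear protocol returns a point with $\|\nabla R\|\le\epsilon$ within

$$\widetilde O\Big(\Big(1+\frac{LD}{\epsilon^2}\Big)\frac{d^2}{\omega^2}\Big)\exp\Big(O\Big(\frac{\alpha^2}\delta\log\frac1\omega\Big)\Big)$$

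rounds.

Fix any $\alpha\in(0,\frac12)$, take $m\ge1/\delta$, and let $\delta\to0$. Consider reducing the excess risk to $D/3$ on the noiseless instances of Section 4. By Theorems 3 and 5, the optimal number of rounds for linear protocols is $\exp(\Theta(1/\delta))$. By Theorem 4(b), it is $O(\delta^{-1}\log\delta^{-1})$ if the adversary is static.

### 5.3 Analysis of Algorithm 2

**Lemma 4.** Let $g=\nabla R(w)\neq0$ satisfy $\|g\|\ge4\mathcal E/\gamma$. Either $\langle\bar u,g\rangle\ge\gamma\|g\|/8$, or at least $\gamma m/16$ indices satisfy $\langle-u_i,g\rangle\ge\gamma\|g\|/(16\alpha)$.

*Proof.* By Lemma 1, the good devices contribute at least $\gamma\|g\|/4$ to $\langle\bar u,g\rangle$. If the first alternative fails, the Byzantine terms $\langle-u_i,g\rangle$ sum to more than $m\gamma\|g\|/8$. Those below the stated level contribute at most $m\gamma\|g\|/16$ in total. Each of the others contributes at most $\|g\|$. ∎

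*Proof of Theorem 4.* (a) We call Algorithm 2 only when $D'>\xi$. This ensures $\mathcal E\le\gamma\epsilon/4$ at every level, and $\mathcal E\le\delta\epsilon_0/16$.

The median norm lies between the norms of two good messages. By Lemma 1, the test in step 1 passes whenever $\|g\|\le\delta\epsilon_0/16$, and passes only if $\|g\|\le\epsilon_0$. By (4), any returned point has excess risk at most $D'/2$.

Call the following move *correct*:

- an advance, if $\|g\|<\epsilon$;
- a short step, if $\|g\|\ge\epsilon$ and the first alternative of Lemma 4 holds;
- otherwise, a long step with an index supplied by Lemma 4.

Given the past and the current messages, these have probabilities $q$, $1-2q$ and at least $q\gamma/16$, respectively.

Along correct moves $R$ never increases, so the trial stays in $\mathcal W$. By (4), each level starts with excess risk at most $2\epsilon^2/\lambda$. By (3), a correct short step gains $\delta\epsilon^2/(128L)$ and a correct long step gains $\delta\epsilon^2/(512\alpha^2L)$. A level therefore contains at most $N=256\kappa/\delta$ short steps and $M=1024\kappa\alpha^2/\delta$ long steps.

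By induction on these two budgets, whatever the adversary does, all moves in a level are correct with probability at least

$$q(1-2q)^N(q\gamma/16)^M\ge\pi:=\tfrac q2(q\gamma/16)^M .$$

A trial with only correct moves passes the test by level $J$. Every trial has conditional expected length at most $(J+1)/q$. So one call takes at most $(J+1)q^{-1}\pi^{-(J+1)}$ expected rounds. Making $\lceil\log_2(D/\xi)\rceil$ calls proves (a).

(b) Put $\epsilon_0=\sqrt{\lambda\xi}$. Choose a uniform device and run the phases of Theorem 1(b) on its messages alone, with $\mu=\gamma$. Apply the median test, using all devices, to every iterate.

Restart with a fresh device if the run leaves $\mathcal W$, or if it completes the first phase with $\epsilon_k\le\delta\epsilon_0/16$ without passing. With probability above $1/2$ the chosen device is good, and then some iterate passes. Any point that passes has excess risk at most $\xi/2$. ∎

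### 5.4 Analysis of Algorithm 3

**Lemma 5.** Let $S$ be the core of a finite subset $A$ of the unit ball. Then $|S|\ge e^{-B}|A|$. For every $u$ with $\|u\|\le1$, more than a $p_0$ fraction of the points $v\in S$ satisfy $\langle u,v-\bar S\rangle<\sigma$.

*Proof.* Comparing $S$ with $A$ gives the size bound.

Let $S_1$ be the set of points satisfying the inequality, and let $S_2=S\setminus S_1$. The fraction $p=|S_1|/|S|$ is positive, because $\langle u,v-\bar S\rangle$ has mean zero. Suppose $p\le p_0$. Then $S_2$ is nonempty and $\|\bar S_2-\bar S\|\ge\sigma$, so

$$p\|\bar S_1\|^2+(1-p)\|\bar S_2\|^2-\|\bar S\|^2=\frac{1-p}p\|\bar S_2-\bar S\|^2\ge\frac{1-p}p\sigma^2 .$$

Compare $S$ with $S_1$ and with $S_2$ in the definition of the core, and average the two inequalities with weights $p$ and $1-p$. This bounds the left side by $H(p)/B$. Hence $B\sigma^2\le pH(p)/(1-p)$.

By concavity of $H$, the ratio $H(p)/(1-p)$ is increasing. So $B\sigma^2\le p_0H(p_0)/(1-p_0)$, contradicting the choice of $B$. ∎

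*Proof of Theorem 5.* We first show that Algorithm 3 halves any ball of radius at least $128\mathcal E/\gamma$. After rescaling, $\mathcal E\le\gamma/128$.

**Correctness.** Choose $v^*\in V$ within $\gamma/128$ of $x$. Every local estimate is within $\gamma/64$ of $v^*$. By Lemma 1, good devices satisfy

$$\langle u_i,v^*-h\rangle\ge\gamma\|v^*-h\|-\gamma/32 .$$

Thus $v^*$ can be flagged only if $\|v^*-h\|<1/16$, and it survives step 1.

In step 2 the probe is within $1/16$ of the midpoint of the two centers. It is therefore more than $1/16$ from both clusters, and $v^*$ survives again. The returned center is within $\frac38+\frac1{16}+\frac1{128}<\frac12$ of $x$.

**Number of probes.** If devices object on average to more than a $p$ fraction of a set, then more than a $p-\alpha$ fraction of it is flagged. In step 1, Lemma 5 gives this for the core with $p=p_0$.

In step 2, for each device $i$, one of the two cores $S$ has $\langle u_i,\bar S-h\rangle\le0$. That device objects to more than a $p_0$ fraction of $S$. One of the cores plays this role for at least half the devices, so we may take $p=p_0/2$ for it.

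Since $p_0/2-\alpha=\omega$, every probe removes at least an $\omega e^{-B}$ fraction of $A$ or of some cluster. A set is empty after $s=1+\lceil e^B\log|V|/\omega\rceil$ such removals, and $\log|V|\le d\log(384/\gamma)$. Step 1 therefore makes at most $s$ probes and creates at most $s$ clusters. Step 2 makes at most $s^2$ probes.

**Optimization.** Whenever $R(w)\le R^*+D$, (3) gives $\|\nabla R(w)\|\le\sqrt{2LD}$. Starting from this ball, logarithmically many halvings give $\hat g$ with $\|\hat g-\nabla R(w)\|\le\epsilon/4$.

If $\|\hat g\|\le3\epsilon/4$, return $w$. Otherwise move to $w-\hat g/L$. By smoothness, this decreases $R$ by at least

$$\frac{\|\nabla R(w)\|^2-\|\hat g-\nabla R(w)\|^2}{2L}\ge\frac{3\epsilon^2}{32L}.$$

So $O(1+LD/\epsilon^2)$ gradient recoveries suffice. ∎

## 6 Conclusions

If a compressor is known only to satisfy (1), polynomially many rounds tolerate a dynamic Byzantine fraction of order $\sqrt\delta$, up to a logarithmic factor. Beyond that, the cost is exponential in $\alpha^2/\delta$, although a static minority remains cheap.

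The lower bounds concern worst-case compressors applied to linear combinations of gradients. They do not cover arbitrary encodings, and Theorem 1 shows that greedy compressors escape them. Algorithm 3 is efficient only in the sense of matching the round bound, since its server computation is at least exponential in $d$.

Two questions remain open: whether the factor $\log(1/\omega)$ in Theorem 5 is needed, and whether plain protocols must pay for κ in the exponent.
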